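# The smallest error probability in determining the number of factors in a Gaussian generalised factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the probability of misestimating the number of factors can vanish. The observations are Gaussian and independent over time, and the dimensions $N$ and $T$ grow proportionally. The noise covariance has unknown eigenvectors and an arbitrary spectrum, known up to scale and bounded away from zero and infinity. There are at most $m_0$ factors, with $m_0\ge2$ fixed, and their minimal strength $\theta$ is at most polynomial in $T$. We first bound the overestimation and underestimation probabilities of information criteria with at most logarithmic thresholds. We then prove that no estimator improves both exponents. This gives the minimax error probability up to a factor $\mathrm e^{o(T)}$, together with an equal-area rule for the optimal penalty. Finally, for pervasive factors, we show that the logarithmic order of the Bai–Ng penalty is optimal, and that its constant should be set by the largest noise eigenvalue.

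## 1. Introduction

Large panels of economic and financial series are commonly summarised by a few factors, and the first task is to decide how many. Bai and Ng (2002) gave consistent information criteria, and Alessi et al. (2010) added a tuning constant to their penalty. Onatski (2010) and Ahn and Horenstein (2013) used differences and ratios of eigenvalues. Passemier et al. (2017) improved the criteria for white noise through a bias-corrected noise variance. Wang and Jiang (2022) extended this approach to a generalised factor model, in which the noise spectrum is known up to scale, with the aim of avoiding overestimation.

Consistency does not tell us how small the probability of a wrong answer can be, or which penalty is best. Existing work answers parts of this question. Bianchi et al. (2011) computed the error exponents of the largest-eigenvalue test for one signal in white noise. Maillard (2021) and Husson and McKenna (2024) obtained the large deviations of the largest eigenvalue for a general population covariance. Finite-rank perturbations were treated by Benaych-Georges et al. (2012) and Mergny and Potters (2022).

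However, these results describe particular statistics and do not exclude better ones. For white noise the likelihood ratio is a rank-one spherical integral, which Onatski et al. (2013) used to bound the power of all invariant tests against subcritical spikes. For correlated noise with unknown eigenvectors the integral has full rank. In that setting Dobriban (2017) optimised within the class of linear spectral statistics.

This paper makes three contributions, under Assumptions 1–3 below. First, we prove a lower bound for all estimators that matches the error exponents of a simple criterion. The two rate functions are of the kind found in the works above. The main new result is the converse, which holds for an arbitrary bounded noise spectrum and from bounded to pervasive factor strength.

Second, we obtain the optimal penalty. Let $v_N$ be the largest noise eigenvalue, in the same units as $\theta$. As $\theta\to\infty$, the minimax error probability is
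$$
\left\{(\mathrm e+o(1))\,\frac{v_N\log\theta}{\theta}\right\}^{T/2}.
$$

Finally, for pervasive factors and bounded bias corrections, we compute how far each criterion of Wang and Jiang is from this limit.

Section 2 introduces the model and proves the upper bound. Section 3 proves the lower bound. Section 4 derives the optimal penalty and compares the existing criteria with it, and Section 5 concludes.

## 2. Error probabilities of an information criterion in a generalised factor model

### 2.1 The model and the two exponents

Consider the model
$$
\mathbf X_t=\mathbf\Lambda\mathbf F_t+\mathbf e_t,\qquad t=1,\dots,T,
$$
where $\mathbf\Lambda$ is $N\times M$. In matrix form, $\mathbf X=\mathbf\Lambda\mathbf F+\mathbf E$. An unknown mean can be included by replacing $T$ with $T-1$.

**Assumption 1.** The vectors $\mathbf F_t\sim\mathcal N(0,\mathbf I_M)$ and $\mathbf e_t\sim\mathcal N(0,\sigma^2\mathbf V)$ are all independent.

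**Assumption 2.** $N/T\to c\in(0,\infty)$. The eigenvalues $v_1\le\dots\le v_N$ of $\mathbf V$ are given and lie in a fixed compact subset of $(0,\infty)$. The eigenvectors of $\mathbf V$ and the scale $\sigma^2$ are unknown.

**Assumption 3.** $0\le M\le m_0$ for a fixed $m_0\ge2$, and $\mathbf\Lambda'\mathbf\Lambda\succeq\theta\sigma^2\mathbf I_M$, where $0<\theta\le T^{C}$.

Wang and Jiang take finitely many distinct $v_i$, which is a special case. Throughout, $C$ and $\gamma$ denote positive constants that may change from line to line. Limits are taken along arbitrary sequences satisfying the assumptions, so we may pass to subsequences in proofs.

For an estimator $\hat m$, let
$$
P_o(\hat m)=\sup\mathbb P(\hat m>M),\qquad P_u(\hat m)=\sup\mathbb P(\hat m<M),\qquad R=\inf_{\hat m}\sup\mathbb P(\hat m\ne M),
$$
where the suprema run over all admissible $(M,\mathbf\Lambda,\sigma^2,\mathbf V)$.

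For $z>v_N$ define
$$
\psi(z)=z+\frac zT\sum_{i=1}^N\frac{v_i}{z-v_i},\qquad
\Phi_x(z)=\frac xz+\log z+\frac1T\sum_{i=1}^N\log\Big(1-\frac{v_i}z\Big).
$$
Then $\Phi_x'(z)=\{\psi(z)-x\}/z^2$. The function $\psi$ is strictly convex, with $\psi'<1$. Its minimiser $\alpha_c$ satisfies
$$
v_N(1+T^{-1/2})\le\alpha_c\le v_N\big(1+\sqrt{N/T}\big).
$$
Put $b=\psi(\alpha_c)$ and $\alpha=v_1+\theta$. For $x\ge b$, let $\zeta_-(x)\le\alpha_c\le\zeta_+(x)$ be the solutions of $\psi(z)=x$ in $(v_N,\infty)$. When $\alpha\ge\alpha_c$, define
$$
I_o(x)=\frac{\Phi_x(\zeta_-)-\Phi_x(\zeta_+)}2,\qquad
I_u(x)=\frac{\Phi_x(\alpha)-\Phi_x(\zeta_+)}2 .
$$
Differentiation gives
$$
2I_o'=\frac1{\zeta_-}-\frac1{\zeta_+},\qquad 2I_u'=\frac1\alpha-\frac1{\zeta_+}.\tag{1}
$$
Thus both functions are Lipschitz, uniformly in $T$. On $[b,\psi(\alpha)]$, $I_o$ increases from zero and $I_u$ decreases to zero. Also $I_u(b)\le\frac12\log(\alpha/\alpha_c)=O(\log T)$.

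We use three standard facts about the eigenvalues $\lambda_j$ of the $T\times T$ matrix $\mathbf E'\mathbf E/T$ when $\sigma^2=1$.

**(F1)** Their empirical distribution is asymptotic to the law $\underline F$ on $[0,b]$ whose Stieltjes transform solves $\psi(-1/\underline m(w))=w$. For $t>b$, $\int(t-\mu)^{-1}d\underline F(\mu)=1/\zeta_+(t)$ (Silverstein, 1995; Silverstein and Choi, 1995). Comparing derivatives and behaviour at infinity gives
$$
L(t):=\int\log(t-\mu)\,d\underline F(\mu)=\Phi_t(\zeta_+(t))-1.\tag{2}
$$

**(F2)** Fix $\eta,\varepsilon>0$ and let $\mu_j=\min(\lambda_j,b)$. For each $t\ge b+\eta$ and large $T$,
$$
\Big|\frac1T\sum_j\log(t-\mu_j)-L(t)\Big|\le\varepsilon,\qquad
\Big|\frac1T\sum_j\frac1{t-\mu_j}-\frac1{\zeta_+(t)}\Big|\le\varepsilon,
$$
except with probability $\mathrm e^{-\gamma T^2}$, uniformly in $t$. This is (F1) combined with Gaussian concentration (Guionnet and Zeitouni, 2000). By interlacing, it remains true after deleting a bounded number of rows of $\mathbf E$.

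**(F3)** The largest eigenvalue is at most $b+o_p(1)$ (Bai and Silverstein, 1998).

### 2.2 An upper bound

Let $l_1\ge l_2\ge\cdots$ be the eigenvalues of $\mathbf X\mathbf X'/T$, and put
$$
\bar v=\frac1N\sum_iv_i,\qquad \hat\sigma^2(m)=\frac{\sum_{j>m}l_j}{(N-m)\bar v},\qquad\tilde\sigma^2=\hat\sigma^2(m_0).
$$
The criterion $N^{-1}\sum_{j>m}l_j+m\tilde\sigma^2x/N$ is minimised over $0\le m\le m_0$ by
$$
\hat m_x=\#\{j\le m_0:l_j>x\tilde\sigma^2\}.
$$

**Proposition 1.** *Under Assumptions 1–3, let $\alpha\ge\alpha_c$, $b\le x\le\psi(\alpha)$ and $x=O(\log T)$. Then*
$$
P_o(\hat m_x)\le\mathrm e^{-TI_o(x)+o(T)},\qquad P_u(\hat m_x)\le\mathrm e^{-TI_u(x)+o(T)}.
$$

*Proof.* By scale invariance take $\sigma^2=1$. Both exponents are $O(\log T)$, so events of probability $\exp(-\gamma T^{3/2})$ can be ignored. Since $\mathbf X-\mathbf E$ has rank at most $m_0$,
$$
\|\mathbf E\|_F^2-2m_0\|\mathbf E\|^2\le T\sum_{j>m_0}l_j\le\|\mathbf E\|_F^2 .
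$$
Gaussian concentration then gives $|\tilde\sigma^2-1|\le T^{-1/4}$ outside such an event, so $x\tilde\sigma^2=x+o(1)$. The exponents are Lipschitz and vanish at $b$ and $\psi(\alpha)$ respectively. It therefore suffices, for each fixed $\eta>0$, to bound $\mathbb P(l_{M+1}\ge x)$ and $\mathbb P(l_M\le x)$ when $b+\eta\le x\le\psi(\alpha)$.

Consider first overestimation. We tilt by a spherical integral, following Guionnet and Husson (2020). Let $\mathbf S=\mathbf E'\mathbf E/T$, whose largest eigenvalue $\lambda_1$ is at least $l_{M+1}$. Let $z=\zeta_-(x)$, and let $\mathbf w$ be an independent uniform unit vector in $\mathbb R^T$. Since $\mathbf E\mathbf w\sim\mathcal N(0,\mathbf V)$, the variable $J=\mathbb E_{\mathbf w}\exp\{T\mathbf w'\mathbf S\mathbf w/(2z)\}$ has mean $\prod_i(1-v_i/z)^{-1/2}$.

Suppose that $\lambda_1\ge x$ and that (F2) holds at $t=x$. In the eigenbasis of $\mathbf S$,
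$$
\mathbf S\succeq x\mathbf I-\mathbf A,\qquad \mathbf A=\operatorname{diag}(1/T,\,x-\mu_2,\dots,x-\mu_T).
$$
For a standard Gaussian vector $\mathbf g$, the direction of $\mathbf A^{-1/2}\mathbf g$ has density $(\det\mathbf A)^{1/2}(\mathbf w'\mathbf A\mathbf w)^{-T/2}$ relative to the uniform law. Hence
$$
J\ge\mathrm e^{Tx/(2z)}(\det\mathbf A)^{-1/2}\,\mathbb E_{\mathbf g}\big[r^{T/2}\mathrm e^{-Tr/(2z)}\big],\qquad r=\frac{|\mathbf g|^2}{\mathbf g'\mathbf A^{-1}\mathbf g}.
$$
Here $|1/r-g_1^2-1/\zeta_+|\le\varepsilon+o_p(1)$ and $0\le1/z-1/\zeta_+\le C$. Thus $|1/r-1/z|\le3\varepsilon$ with probability bounded away from zero. For large $T$ this gives
$$
\frac2T\log J\ge\frac xz+\log z-1-L(x)-C\varepsilon .
$$
Markov's inequality and (2) yield the first bound, since $\varepsilon$ is arbitrary.

Next consider underestimation. By Weyl's inequalities, the $M$ largest eigenvalues of $\mathbf V+\mathbf\Lambda\mathbf\Lambda'$ are at least $\alpha$, and the $i$th smallest is at least $v_i$. So $l_M$ stochastically dominates the $M$th largest eigenvalue of $\mathbf S_0+\alpha\mathbf Z'\mathbf Z/T$. Here $\mathbf S_0$ is the $T\times T$ noise Gram matrix built from $v_1,\dots,v_{N-M}$, with its eigenvalues truncated at $b$ and denoted $\mu_j$. The matrix $\mathbf Z$ is $M\times T$, standard Gaussian and independent of $\mathbf S_0$.

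If that eigenvalue is at most $x$, then some unit vector $\mathbf a\in\mathbb R^M$ satisfies
$$
\mathbf a'\mathbf Z(x-\mathbf S_0)^{-1}\mathbf Z'\mathbf a\le T/\alpha .
$$
We may assume $\|\mathbf Z\|\le T$. The same inequality, with $T+3$ in place of $T$, then holds at a point of a fixed net of cardinality $T^C$.

Let $h=\psi(\alpha)-x\in[0,\alpha]$. Given $\mathbf S_0$, Chernoff's inequality bounds the probability at each net point by
$$
\mathrm e^{h(T+3)/(2\alpha)}\prod_j\Big(\frac{x-\mu_j}{x+h-\mu_j}\Big)^{1/2}.
$$
Apply (F2) at $x$ and $x+h$. By (2), $L(x+h)=\Phi_x(\alpha)+h/\alpha-1$, so the last display is at most $\exp\{-TI_u(x)+C\varepsilon T\}$. ∎

## 3. A lower bound for all estimators of the number of factors

The following theorem shows that no use of the other eigenvalues, or of the eigenvectors, improves both exponents in Proposition 1.

**Theorem 1.** *Under the conditions of Proposition 1,*
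$$
\inf_{\hat m}\big\{\mathrm e^{TI_o(x)}P_o(\hat m)+\mathrm e^{TI_u(x)}P_u(\hat m)\big\}\ge\mathrm e^{-o(T)}.
$$
*The infimum runs over all estimators, including randomised ones. The bound holds even when $\sigma^2$ is known.*

The proof forces one sample eigenvalue to lie near $x$ and then removes it. What remains is again a Gaussian sample, with a modified population covariance. We choose the removed directions so that the modified spectra under two competing hypotheses agree except for one eigenvalue. That eigenvalue is too small to be detected at an exponential rate.

### 3.1 Two lemmas

Let $Q_{\mathbf\Gamma}$ be the law of the eigenvalues $\boldsymbol\mu\in\mathbb R^{T-1}$ of $\mathbf Y'\mathbf Y$, where $\mathbf Y$ has $T-1$ independent $\mathcal N(0,\mathbf\Gamma/T)$ columns. It depends only on the non-zero spectrum of $\mathbf\Gamma$.

For a positive definite $\mathbf\Sigma$ and $\mathbf y\neq0$, put
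$$
\mathbf\Sigma_{\mathbf y}=\mathbf\Sigma-\frac{\mathbf\Sigma\mathbf y\mathbf y'\mathbf\Sigma}{\mathbf y'\mathbf\Sigma\mathbf y}.
$$
This matrix annihilates $\mathbf y$. Its inverse on $\mathbf y^\perp$ is the compression of $\mathbf\Sigma^{-1}$ to $\mathbf y^\perp$.

The first lemma is a Kac–Rice identity. Such identities were applied to singular values by Azaïs and Wschebor (2004).

**Lemma 1.** *Let $\mathbf W$ be $p\times T$ with independent $\mathcal N(0,\mathbf\Sigma/T)$ columns, and let $f$ be the density of one column. For every symmetric measurable $\phi\ge0$,*
$$
\min(p,T)\,\mathbb E\,\phi(\operatorname{spec}\mathbf W'\mathbf W)
=K_T\int\frac{f(\mathbf y)}{(\mathbf y'\mathbf\Sigma\mathbf y)^{(T-1)/2}}
\int\phi(|\mathbf y|^2,\boldsymbol\mu)\prod_j\big||\mathbf y|^2-\mu_j\big|\;Q_{\mathbf\Sigma_{\mathbf y}}(d\boldsymbol\mu)\,d\mathbf y,
$$
*where $K_T=\sqrt\pi\,(T/2)^{(T-1)/2}/\Gamma(T/2)=\mathrm e^{T/2+O(1)}$.*

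*Proof.* Almost surely, each of the $\min(p,T)$ non-zero eigenvalues corresponds to two critical points of $|\mathbf W\mathbf w|^2/2$ on the unit sphere. Apply the coarea formula to the two projections of the manifold of critical pairs $(\mathbf W,\mathbf w)$ with $\mathbf W\mathbf w\ne0$ (Blum et al., 1998, Chapter 13).

By rotation invariance, the integral over $\mathbf w$ equals the area of the sphere times the integrand at the first coordinate vector. Write $\mathbf W=(\mathbf y,\mathbf Y)$. At that point the gradient is $\mathbf Y'\mathbf y$ and the Hessian is $\mathbf Y'\mathbf Y-|\mathbf y|^2\mathbf I$. Given $\mathbf y$, the density of the gradient at zero is $\{T/(2\pi\mathbf y'\mathbf\Sigma\mathbf y)\}^{(T-1)/2}$. Given also that the gradient vanishes, the columns of $\mathbf Y$ are independent $\mathcal N(0,\mathbf\Sigma_{\mathbf y}/T)$. Multiplying by half the area of the sphere gives the formula. ∎

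The second lemma converts a coupling into a bound on Kullback–Leibler divergence by Gaussian smoothing. This is a familiar device; see Bobkov et al. (2001).

**Lemma 2.** *Let $\mathbf B=\operatorname{diag}(\beta_1,\dots,\beta_{N-3})$ and $\max_i\beta_i\le d\le d'$, with all these numbers in a fixed compact subset of $(0,\infty)$. Suppose that either $d'-d\to0$, or*
$$
\liminf(d'-d)>0\quad\text{and}\quad\liminf\frac1T\sum_i\frac{\beta_i^2}{(d'-\beta_i)^2}>1.\tag{3}
$$
*If $\mathbf\Gamma$ is diagonal and $\|\mathbf\Gamma-\mathbf B\oplus d\|_F\to0$, then $\mathrm{KL}(Q_{\mathbf B\oplus d'}\,\|\,Q_{\mathbf\Gamma})=o(T)$.*

*Proof.* Fix a small $\varepsilon>0$, and let $\mathbf Z,\mathbf Z_1$ be independent standard Gaussian matrices. Then $\mathbf\Gamma^{1/2}\mathbf Z$ has the law of $(\mathbf\Gamma-\varepsilon)^{1/2}\mathbf Z+\sqrt\varepsilon\,\mathbf Z_1$.

Let $\mathbf s(\mathbf\Gamma)$ be the ordered singular values of $(\mathbf\Gamma-\varepsilon)^{1/2}\mathbf Z/\sqrt T$. The law of $\mathbf Z_1$ is invariant under rotations on both sides, so the first summand may be replaced by its diagonal singular value form. Convexity and data processing, applied to the resulting Gaussian shifts, give
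$$
\mathrm{KL}(Q_{\mathbf B\oplus d'}\,\|\,Q_{\mathbf\Gamma})\le\frac T{2\varepsilon}\,\mathbb E|\mathbf s(\mathbf B\oplus d')-\mathbf s(\mathbf\Gamma)|^2 .
$$
By Mirsky's inequality, $\mathbb E|\mathbf s(\mathbf\Gamma)-\mathbf s(\mathbf B\oplus d)|^2\to0$. The same inequality settles the case $d'-d\to0$. It remains to compare $\mathbf s(\mathbf B\oplus d)$ with $\mathbf s(\mathbf B\oplus d')$ under (3).

Their squares are eigenvalues of $\mathbf S_\tau=\mathbf S+\tau\mathbf g\mathbf g'/T$ at the endpoints of $\mathcal J=[d-\varepsilon,d'-\varepsilon]$. Here $\mathbf S$ has population covariance $\mathbf B-\varepsilon$, and $\mathbf g$ is an independent standard Gaussian vector. Pass to a subsequence on which the spectral distribution of $\mathbf B-\varepsilon$ converges to some $H$. By (F1) and concentration of quadratic forms,
$$
\mathbf g'(\mathbf S-w)^{-1}\mathbf g/T\to-1/z(w)
$$
in probability, locally uniformly on $\operatorname{Im}w>0$, where $-1/z(w)$ is the limiting Stieltjes transform. The imaginary part of the equation in (F1) gives
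$$
c\int\frac{t^2}{|z(w)-t|^2}\,dH(t)<1 .
$$
For small $\varepsilon$, (3) makes this integral exceed one at every complex point within some fixed distance $\gamma$ of $\mathcal J$. Hence $z(w)$ stays at distance at least $\gamma$ from $\mathcal J$.

Fix $h>0$. By the Sherman–Morrison formula, with probability tending to one,
$$
|\mathbf g'(\mathbf S_\tau-w)^{-1}\mathbf g/T|=|\tau-z(w)+o_p(1)|^{-1}\le2/\gamma
$$
for all $\tau\in\mathcal J$ and $w\in[0,C]+\mathrm ih$, where $[0,C]$ contains all the spectra. Taking imaginary parts shows that every unit eigenvector $\mathbf u$ of $\mathbf S_\tau$ has $(\mathbf u'\mathbf g)^2/T\le2h/\gamma$. These quantities are the derivatives of the eigenvalues in $\tau$. Since $h$ is arbitrary, the largest displacement of an eigenvalue over $\mathcal J$ is $o_p(1)$, and so is the largest displacement of a singular value.

By interlacing, the displacements of the singular values sum to at most $\|\mathbf S_{d'-\varepsilon}\|^{1/2}$. Their sum of squares is therefore $o_p(1)$. It is bounded by $\|\mathbf S_{d'-\varepsilon}\|$, which is uniformly integrable, so its mean tends to zero. ∎

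### 3.2 Proof of Theorem 1

By (1), it suffices to prove the bound when $x\ge b+\eta$ for a fixed $\eta>0$. The argument does not use $x\le\psi(\alpha)$.

**Step 1: two hypotheses.** Take $\sigma^2=1$. Let the eigenvectors $\mathbf u_1,\dots,\mathbf u_N$ of $\mathbf V$ be Haar distributed, and compare
$$
H_0:\ \mathbf\Lambda=\sqrt{v_N-v_1+2\theta}\;\mathbf u_1,\qquad
H_1:\ \mathbf\Lambda=\big(\sqrt\theta\,\mathbf u_1,\ \sqrt{2\theta}\,\mathbf u_N\big).
$$
These have one and two factors respectively. Both population spectra contain $v_N+2\theta$. The remaining eigenvalues under $H_k$ are those of
$$
\mathbf\Sigma_k=\mathbf D\oplus\delta_k,\qquad\mathbf D=\operatorname{diag}(v_2,\dots,v_{N-1}),\quad\delta_0=v_N,\quad\delta_1=\alpha .
$$
The data can be simulated from the sample spectrum for $\mathbf\Sigma_k$ without knowing $k$. One forms a matrix with the corresponding singular values, appends an independent row of variance $v_N+2\theta$, and applies Haar rotations on both sides. Thus any $\hat m$ yields a function $\phi_0\in[0,1]$ of that spectrum, namely the conditional probability that $\hat m\ge2$. With $\phi_1=1-\phi_0$,
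$$
\mathbb E_0\phi_0\le P_o(\hat m),\qquad\mathbb E_1\phi_1\le P_u(\hat m).\tag{4}
$$

**Step 2: the removed directions.** Define $\tilde\psi$ and $\tilde\Phi_x$ like $\psi$ and $\Phi_x$, with sums over $2\le i\le N-1$. Sums and products involving $v_i$ below have this range. Let $\xi<\zeta$ be the roots of $\tilde\psi=x$ above $v_{N-1}$. Since $\tilde\psi\le\psi$, we have $\xi<\alpha_c<\zeta$. Write
$$
\det(z-\mathbf D)\{\tilde\psi(z)-x\}=(z-\zeta)(z-\xi)\det(z-\mathbf B),
$$
where the $N-3$ entries of the diagonal matrix $\mathbf B$ interlace those of $\mathbf D$.

Fix $k$ and put $\delta=\delta_k$ and $a=a_k=\max(\delta_k,\xi)$. The chord slope
$$
\Delta(z)=\frac{\tilde\psi(z)-x}{z-\zeta}=1-\frac1T\sum_i\frac{v_i^2}{(\zeta-v_i)(z-v_i)}
$$
increases for $z>v_{N-1}$ and vanishes at $\xi$. We can therefore define $\mathbf y^*\in\mathbb R^{N-1}$, with non-negative entries, by
$$
y_i^{*2}=\frac{v_i\rho_i}T,\qquad\rho_i=\frac{\zeta a}{(\zeta-v_i)(a-v_i)},\qquad y_\bullet^{*2}=\zeta\Delta(a).
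$$
Here $\bullet$ labels the coordinate of $\delta$. Note that either $\delta=a$ or $y^*_\bullet=0$.

Partial fractions give $\sum_iy_i^{*2}=x-\zeta\Delta(a)$ and $\sum_iv_iy_i^{*2}=\zeta a\{1-\Delta(a)\}$. Hence
$$
|\mathbf y^*|^2=x,\qquad\mathbf y^{*\prime}\mathbf\Sigma_k\mathbf y^*=\zeta a.\tag{5}
$$
Since $\rho_i-1=v_i\rho_i\{1/\zeta+1/a-v_i/(\zeta a)\}$, it follows that
$$
\frac1T\sum_i(\rho_i-1)+\frac{y_\bullet^{*2}}\delta=\frac x\zeta+\frac xa-1.\tag{6}
$$
The matrix determinant lemma gives
$$
\frac{\det(z-(\mathbf\Sigma_k)_{\mathbf y^*})}{\det(z-\mathbf\Sigma_k)}
=\frac z{\zeta a}\Big\{\sum_i\frac{v_iy_i^{*2}}{z-v_i}+\frac{\delta y_\bullet^{*2}}{z-\delta}\Big\}
=z\,\frac{\{\Delta(z)-\Delta(a)\}+\Delta(a)}{z-a}.
$$
Consequently,
$$
\det(z-(\mathbf\Sigma_k)_{\mathbf y^*})=z\,\{z-\min(\delta_k,\xi)\}\det(z-\mathbf B).\tag{7}
$$
The matrix $\mathbf B$ is the same under both hypotheses, however large $\alpha$ is.

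**Step 3: a neighbourhood of each direction.** Divide the range of the $v_i$ into intervals of length $T^{-1/2}$. This splits the coordinates of $\mathbf D$ into $O(T^{1/2})$ blocks $A$. Let
$$
\mathcal Y=\Big\{\mathbf y:\ 1\le\frac{|\mathbf y_A|}{|\mathbf y_A^*|}\le1+\frac1T\text{ for all }A,\quad0\le y_\bullet-y_\bullet^*\le\frac1T\Big\},
$$
$$
\mathcal S_k=\big\{\sqrt t\,\mathbf y/|\mathbf y|:\ \mathbf y\in\mathcal Y,\ x\le t\le x(1+1/T)\big\}.
$$
On $\mathcal Y$ we have $|\mathbf y|^2=x\{1+O(1/T)\}$, so $\operatorname{vol}\mathcal S_k\ge\gamma\operatorname{vol}\mathcal Y$. By Stirling's formula, the shell for a block of size $n$ has volume at least $T^{-C}(2\pi\mathrm e|\mathbf y_A^*|^2/n)^{n/2}$. The arithmetic–geometric mean inequality then gives
$$
\operatorname{vol}\mathcal S_k\ge\mathrm e^{-o(T)}\prod_i(2\pi\mathrm e\,y_i^{*2})^{1/2}.
$$

On $\mathcal S_k$, the form $\mathbf y'\mathbf\Sigma_k^{-1}\mathbf y$ differs from its value at $\mathbf y^*$ by $O(xT^{-1/2})=o(1)$. Moreover, $\mathbf y'\mathbf\Sigma_k\mathbf y=\zeta a\{1+o(1)\}$. Let $f_k$ be the $\mathcal N(0,\mathbf\Sigma_k/T)$ density. Using (5), (6) and $\delta\le T^C$, we obtain
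$$
K_T\operatorname{vol}(\mathcal S_k)\inf_{\mathbf y\in\mathcal S_k}\frac{f_k(\mathbf y)}{(\mathbf y'\mathbf\Sigma_k\mathbf y)^{(T-1)/2}}
\ge\exp\Big[-\frac T2\{\tilde\Phi_x(\zeta)+\tilde\Phi_x(a_k)-2\}-o(T)\Big].\tag{8}
$$

We now return from $\tilde\Phi_x$ to $\Phi_x$. They differ by $O(T^{-1}\log T)$ on $z\ge v_N+1/T$. Since $\zeta$ minimises $\tilde\Phi_x$ on $[\alpha_c,\infty)$, and $a_1=\alpha$,
$$
\tilde\Phi_x(\zeta)\le\Phi_x(\zeta_+)+o(1),\qquad\tilde\Phi_x(a_1)=\Phi_x(\alpha)+o(1).\tag{9}
$$
Next, $v_N\le a_0\le\alpha_c\le\zeta_+-\eta$, and $\zeta_-$ maximises $\Phi_x$ on $(v_N,\zeta_+]$. Since $\tilde\Phi_x'\ge-Cx$,
$$
\tilde\Phi_x(a_0)\le\tilde\Phi_x(a_0+1/T)+o(1)\le\Phi_x(\zeta_-)+o(1).\tag{10}
$$

**Step 4: the remaining eigenvalues.** Put $Q^*=Q_{\mathbf B\oplus\xi}$. We claim that
$$
\max_{k=0,1}\ \sup_{\mathbf y\in\mathcal S_k}\mathrm{KL}\big(Q^*\,\|\,Q_{(\mathbf\Sigma_k)_{\mathbf y}}\big)=o(T).\tag{11}
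$$
A rotation within the blocks brings the direction of $\mathbf y\in\mathcal S_k$ within $O(1/T)$ of that of $\mathbf y^*$. It changes $\mathbf\Sigma_k^{-1}$ by $O(T^{-1/2})$ in operator norm. So the spectra of the compressions of $\mathbf\Sigma_k^{-1}$ to $\mathbf y^\perp$ and $\mathbf y^{*\perp}$ differ by $O(T^{-1/2})$ in $\ell^\infty$. Both interlace the spectrum of $\mathbf\Sigma_k^{-1}$, so they differ by $O(1)$ in $\ell^1$, and hence by $o(1)$ in $\ell^2$. By (7), the non-zero spectrum of $(\mathbf\Sigma_k)_{\mathbf y}$ is within $o(1)$ in $\ell^2$ of that of $\mathbf B\oplus\min(\delta_k,\xi)$.

Apply Lemma 2 with $d=\min(\delta_k,\xi)$ and $d'=\xi$. Along a subsequence, either $d'-d\to0$ or $\xi-v_N$ is bounded away from zero. In the second case, convexity and $\tilde\psi(\alpha_c)\le x-\eta$ give
$$
\frac1T\sum_i\frac{v_i^2}{(\xi-v_i)^2}=1-\tilde\psi'(\xi)\ge1+\frac\eta{\alpha_c}.
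$$
By interlacing, replacing $\mathbf D$ with $\mathbf B$ changes this sum by $O(1/T)$. Thus (3) holds, and (11) follows.

Fix $\varepsilon>0$ and let
$$
G=\Big\{\boldsymbol\mu:\ \max_j\mu_j\le b+\eta/2,\quad\sum_j\log(x-\mu_j)\ge T\{L(x)-\varepsilon\}\Big\}.
$$
The spectral distributions of $\mathbf B\oplus\xi$ and $\mathbf V$ differ by $O(1/T)$ in Kolmogorov distance, and $\|\mathbf B\oplus\xi\|\le\alpha_c$. So the spectral edge for $\mathbf B\oplus\xi$ is at most $\psi(\alpha_c+\eta/4)+o(1)\le b+\eta/4+o(1)$. By (F1) and (F3), $Q^*(G)\to1$.

**Step 5: conclusion.** Apply Lemma 1, keeping only $\mathbf y\in\mathcal S_k$ and $\boldsymbol\mu\in G$. Write $I_0=I_o(x)$ and $I_1=I_u(x)$. By (2) and (8)–(10),
$$
\mathbb E_k\phi_k\ge\frac{\mathrm e^{-TI_k-\varepsilon T-o(T)}}{\operatorname{vol}\mathcal S_k}\int_{\mathcal S_k}\int_G\phi_k(|\mathbf y|^2,\boldsymbol\mu)\,Q_{(\mathbf\Sigma_k)_{\mathbf y}}(d\boldsymbol\mu)\,d\mathbf y.\tag{12}
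$$
Under the uniform law on $\mathcal S_k$, the variable $t=|\mathbf y|^2$ has a distribution that does not depend on $k$. For large $T$ and each $t$, one of the two sets
$$
A_{k,t}=\{\boldsymbol\mu\in G:\phi_k(t,\boldsymbol\mu)\ge1/2\},\qquad k=0,1,
$$
has $Q^*$-probability at least $1/3$. For some $k$, this holds on a set of $t$ of probability at least $1/2$.

For any law $Q$ and event $A$,
$$
Q(A)\ge\exp\big[-\{\mathrm{KL}(Q^*\|Q)+\log2\}/Q^*(A)\big].
$$
Together with (11) and (12), this gives $\mathbb E_k\phi_k\ge\exp\{-TI_k-\varepsilon T-o(T)\}$ for that $k$. The error terms do not depend on $\hat m$, and $\varepsilon$ is arbitrary. The theorem follows from (4). ∎

## 4. The optimal penalty and comparison with existing criteria

### 4.1 An equal-area rule

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) If $\alpha\le\alpha_c$, then $R=\mathrm e^{-o(T)}$.*

*(b) If $\alpha>\alpha_c$, there is a unique $x_*\in(b,\psi(\alpha))$ such that*
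$$
\int_{\zeta_-(x_*)}^{\zeta_+(x_*)}\frac{x_*-\psi(z)}{z^2}\,dz=\int_{\zeta_+(x_*)}^{\alpha}\frac{\psi(z)-x_*}{z^2}\,dz .
$$
*If $\mathcal A$ is the common value, then $R=\exp\{-T\mathcal A/2+o(T)\}$. The estimator $\hat m_{x_*}$ attains this rate.*

*(c) If $\theta\to\infty$, then $x_*\sim v_N\log\theta$ and*
$$
R=\big\{(\mathrm e+o(1))\,v_N\log\theta/\theta\big\}^{T/2}.
$$

*Proof.* The two integrals are $2I_o(x_*)$ and $2I_u(x_*)$, so monotonicity gives existence and uniqueness. As $x\to\infty$, we have $\zeta_-=v_N+O(1/x)$, $\zeta_+=x+O(1)$ and $L(x)=\log x+o(1)$. By (1) and (2),
$$
I_o(x)=\frac x{2v_N}+O(\log x),\qquad I_u(x)=\frac12\log\frac\theta{\mathrm ex}+o(1),\tag{13}
$$
where the second formula also requires $x=o(\theta)$. Since $I_u=O(\log T)$, it follows that $x_*=O(\log T)$. Proposition 1 and Theorem 1 at $x_*$ give (b), and (13) gives (c).

For (a), note that $R$ is non-increasing in $\theta$, and apply Theorem 1 with $\alpha=\alpha_c$ and $x=b$. ∎

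For example, let $\mathbf V=\mathbf I$, $N=T$ and $\theta=4$. The noise edge is $4$, and the sample eigenvalue of a weakest admissible factor is typically $6.25$. The optimal threshold is $x_*\approx4.46$, and the minimax exponent is $\mathcal A/2\approx0.050$.

### 4.2 The criteria of Wang and Jiang

Wang and Jiang (2022) define $\hat m_j^*$ by minimising
$$
PC_{pj}^*(m)=\hat\sigma_*^2(m)+m\,\hat\sigma_*^2(m_0)\,g_j,\qquad j=1,2,3,
$$
with the penalties $g_j$ of Bai and Ng. These satisfy $Ng_j\sim k_j\log N$, where
$$
k_1=k_2=1+c,\qquad k_3=\max(1,c).
$$
We use Bai and Ng's factor $\log\{NT/(N+T)\}$ in $g_1$; Wang and Jiang print this fraction inverted.

We suppose that the bias correction satisfies
$$
|\hat\sigma_*^2(m)/\hat\sigma^2(m)-1|\le C/N,\qquad0\le m\le m_0.\tag{14}
$$
This holds when the spike values inserted in the correction are kept away from the noise eigenvalues. It also covers the uncorrected $PC_p$ criteria of Bai and Ng.

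**Theorem 3.** *Let Assumptions 1–3 and (14) hold, with $\theta\asymp N$. Put $\kappa_j=k_j\bar v/v_N$. Then*
$$
P_o(\hat m_j^*)=R^{\,\kappa_j+o(1)},\qquad P_u(\hat m_j^*)=R\,\{\kappa_j+o(1)\}^{T/2}.
$$

*Proof.* Let $x_j=\bar vNg_j$, so that $x_j\sim\kappa_jx_*$. By (14),
$$
N\bar v\{PC_{pj}^*(m-1)-PC_{pj}^*(m)\}=l_m-x_j\tilde\sigma^2+O(\tilde\sigma^2+l_m/N).
$$
Hence $\hat m_{x_j+C}\le\hat m_j^*\le\hat m_{x_j-C}$. Proposition 1 and (13) give both upper bounds.

Now apply Theorem 1 to $\hat m_j^*$ at $x=(1+\eta)x_j$. By the upper bound just proved, the underestimation term is at most $\mathrm e^{-\gamma T}$. Therefore $P_o(\hat m_j^*)\ge\exp\{-TI_o(x)-o(T)\}$. At $x=(1-\eta)x_j$ the overestimation term is exponentially small, which gives the corresponding bound for $P_u(\hat m_j^*)$. Let $\eta\downarrow0$ and use (13). ∎

A criterion with $\kappa_j$ below one thus attains only a fractional power of the minimax error probability. One with $\kappa_j$ above one loses an exponential factor.

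In Models 4 and 5 of Wang and Jiang, $\bar v/v_N=3/4$. For $N=T$ this gives $\kappa_1=\kappa_2=3/2$ and $\kappa_3=3/4$. This agrees qualitatively with their tables, where the third criterion overestimates most. When $v_N/\bar v$ is large, all three criteria attain only a small fraction of the optimal exponent, and no correction satisfying (14) changes this.

### 4.3 Serially dependent noise

Wang and Jiang also aim to allow dependence over time. For diverging factor strength, the optimal rate survives arbitrary Gaussian dependence in the noise.

**Proposition 2.** *Let $N/T\to c\in(0,\infty)$, let the factors be as in Assumption 1, and let Assumption 3 hold with $\sigma^2=1$ and $\theta\to\infty$. Let $\mathbf E$ range over all centred Gaussian arrays, independent of $\mathbf F$, with $\|\operatorname{Cov}(\operatorname{vec}\mathbf E)\|\le v$ for a known constant $v$. Then the minimax error probability is*
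$$
\big\{(\mathrm e+o(1))\,v\log\theta/\theta\big\}^{T/2}.
$$

*Proof.* The lower bound follows from Theorem 1 and (13) with $\mathbf V=v\mathbf I$.

For the upper bound, count the $l_j$ exceeding
$$
x=v\big(\sqrt{\log\theta}+1+\sqrt{N/T}\big)^2 .
$$
Comparison with independent entries gives $\mathbb E\|\mathbf E\|\le\sqrt v(\sqrt N+\sqrt T)$. Gaussian concentration then bounds the overestimation probability by $\theta^{-T/2}$.

Let $\mathbf G=(\mathbf\Lambda'\mathbf\Lambda)^{-1}\mathbf\Lambda'\mathbf X$, which is $\mathbf F$ plus independent noise. If $l_M\le x$, then $|\mathbf G'\mathbf a|^2\le Tx/\theta$ for some unit vector $\mathbf a$. For fixed $\mathbf a$, the density of $\mathbf G'\mathbf a$ is at most $(2\pi)^{-T/2}$. A ball of squared radius $Tr$ in $\mathbb R^T$ has volume at most $(2\pi\mathrm er)^{T/2}$. Finally, $\|\mathbf G\|\le T$ except with probability $\mathrm e^{-\gamma T^2}$. A net of cardinality $T^C$ therefore bounds the underestimation probability by $\{(\mathrm e+o(1))x/\theta\}^{T/2}$. ∎

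## 5. Conclusion

We have determined, up to a factor $\mathrm e^{o(T)}$, the minimax probability of misestimating the number of factors in the Gaussian generalised factor model. An ordinary information criterion attains it when its threshold follows the equal-area rule. For pervasive factors this threshold is asymptotically the largest noise eigenvalue times $\log N$.

The logarithm arises because the factors are random and may be small in a given sample. The results do not cover factors normalised in the sample, non-Gaussian noise, or the case $m_0=1$. The exponent for bounded factor strength under serial dependence is not determined here.
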